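# ON ASYMPTOTIC OPTIMALITY IN EMPIRICAL BAYES WITH A FINITE STATE SEQUENTIAL COMPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilliland and Karunamuni (1988, *Ann. Inst. Statist. Math.*, **40**, 187–193) proved that, for a finite state truncated sequential component, procedures that are Bayes against a consistent estimate of the prior are asymptotically optimal. We derive their theorem from the observation that lowering the prior weights cannot raise a nonnegative risk. This replaces the usual decomposition of the excess risk and the estimate, uniform over procedures, that follows it. Boundedness of the loss is needed only to take expectations.

*Key words and phrases:* Empirical Bayes, sequential component, asymptotic optimality, domination of priors.

## 1. Introduction

Our setting is that of Gilliland and Karunamuni (1988). The state space is $\Theta=\{0,1,\ldots,b\}$, and in state $i$ the variables $X_1,\ldots,X_m$ are i.i.d. $P_i$. A component procedure $\boldsymbol d=(\tau,\delta)$ consists of a nonrandomized stopping rule $\tau\in\mathscr T$, which determines a sample size $1\le N\le m$, and a terminal rule $\delta\in\mathscr D$, which selects an action. With loss $L\ge0$ and cost $c\ge0$ for each observation, its risk is

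$$R(i,\boldsymbol d)=E_i\{L(i,\delta(X_1,\ldots,X_N))+cN\}.$$

Let $\mathscr G$ be the simplex of priors $G=(g_0,\ldots,g_b)$. For a given class $\mathscr T_*\subset\mathscr T$, the Bayes risk and its envelope are

$$R(G,\boldsymbol d)=\sum_{i=0}^b g_iR(i,\boldsymbol d),\qquad R_*(G)=\inf\{R(G,\boldsymbol d):\boldsymbol d\in\mathscr T_*\times\mathscr D\}. \tag{1.1}$$

We write $\boldsymbol d(G)$ for a procedure attaining the infimum.

The problem is to show that $\boldsymbol d(H)$ is nearly optimal for $G$ when $H$ is near $G$, although $\boldsymbol d(H)$ need not be near $\boldsymbol d(G)$. The standard argument is additive. Its shortest form known to us is

$$\begin{aligned}
0\le R(G,\boldsymbol d(H))-R_*(G)&\le\sum_i(g_i-h_i)\{R(i,\boldsymbol d(H))-R(i,\boldsymbol d(G))\}\\
&\le M\sum_i|g_i-h_i|,
\end{aligned}\tag{1.2}$$

where $M$ bounds the risks. One adds the excess risk of $\boldsymbol d(G)$ under $H$, regroups the four terms, and estimates the result by a distance between the priors. Gilliland and Karunamuni argue in this way, passing through a supremum over all procedures, and they credit the device to Hannan (1957). Kara and Yüksel (2018) give related total variation results in stochastic control. For conditions for asymptotic optimality with more general components, see Deely and Zimmer (1976).

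We use the order on weights in place of a distance. If $t\ge0$ and $tG\le H$ coordinatewise, then $tR(G,\boldsymbol d)\le R(H,\boldsymbol d)$ for every $\boldsymbol d$, term by term in (1.1). In particular,

$$tR(G,\boldsymbol d(H))\le R(H,\boldsymbol d(H))\le R(H,\boldsymbol d(G)). \tag{1.3}$$

Comparison of weights by their ratios is an established idea. The closest use we know is in parametric optimization. Helfrich *et al.* (2021, Section 2, Property (C)) transfer approximate optimality between weight vectors whose ratios are bounded on both sides, and they treat weights near the boundary separately. Here a one-sided bound suffices, so the boundary needs no separate treatment. The fact that points of a simplex near $G$ dominate $tG$, with $t$ near 1, is also familiar from the semicontinuity of convex functions on polytopes (cf. Gale *et al.* (1968)). Our contribution is only the application of these ideas to the present theorem, and no result from these papers is assumed.

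*Example* 1.1 (An Unbounded Loss). The following component separates (1.3) from (1.2). Take $b=2$, $m=1$ and $c=0$, and let the $P_i$ all be the same point mass, so that a procedure is just an action $a\in[0,1]$. Let the losses in the three states be $(0,1,1)$ for $a=0$ and $(a,0,1/a)$ for $a>0$. For $0<\varepsilon<1$, put

$$G=(1,0,0),\qquad H=t\,(1,3\varepsilon,\varepsilon^2),\qquad t=(1+3\varepsilon+\varepsilon^2)^{-1}.$$

Then $\boldsymbol d(G)=0$ and $R_*(G)=0$. Under $H$, action $0$ has risk $t(3\varepsilon+\varepsilon^2)$, while action $a>0$ has risk $t(a+\varepsilon^2/a)\ge2t\varepsilon$, with equality at $a=\varepsilon$. Thus $\boldsymbol d(H)=\varepsilon$, and its excess risk under $G$ is $\varepsilon$.

Even if $M$ is taken to be $1/\varepsilon$, the largest risk of the two procedures being compared, the last member of (1.2) tends to 6 as $\varepsilon\to0$. In contrast, (1.3) bounds the excess risk by $3\varepsilon+\varepsilon^2$.

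The next section uses the comparison in (1.3) to prove the theorem of Gilliland and Karunamuni under its original hypotheses.

## 2. Empirical Bayes

The component is now repeated, with states drawn independently from an unknown $G\in\mathscr G$. Write $\boldsymbol X_n$ for the observations taken at stage $n$. The procedure $\boldsymbol d^n\in\mathscr T_*\times\mathscr D$ for that stage is chosen on the basis of $\boldsymbol X_1,\ldots,\boldsymbol X_{n-1}$, so $R(G,\boldsymbol d^n)$ is its conditional risk given the past. The sequence $(\boldsymbol d^n)$ is *asymptotically optimal* relative to $R_*$ if

$$\lim_n E\,R(G,\boldsymbol d^n)=R_*(G)\quad\text{for every }G\in\mathscr G. \tag{2.1}$$

As this definition requires, procedures are understood to be chosen so that $R(G,\boldsymbol d^n)$ is measurable.

**THEOREM 2.1** (Gilliland and Karunamuni (1988)). *Let $\Theta=\{0,\ldots,b\}$, let $L$ be bounded, and let $\mathscr T_*\subset\mathscr T$. For each $G\in\mathscr G$, let $\boldsymbol d(G)\in\mathscr T_*\times\mathscr D$ attain $R_*(G)$. Let $\hat G_n=(\hat g_{n0},\ldots,\hat g_{nb})$, $n\ge2$, be $\mathscr G$-valued functions of $\boldsymbol X_1,\ldots,\boldsymbol X_{n-1}$ such that $\hat G_n\to G$ a.s. under each $G\in\mathscr G$. Then $\boldsymbol d^n=\boldsymbol d(\hat G_n)$ satisfies* (2.1).

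PROOF. Fix $G$ and put $t_n=\min\{\hat g_{ni}/g_i:g_i>0\}$, so that $t_nG\le\hat G_n$ and $t_n\to1$ a.s. Since risks are nonnegative and $\boldsymbol d^n$ is Bayes against $\hat G_n$,

$$t_nR_*(G)\le t_nR(G,\boldsymbol d^n)\le R(\hat G_n,\boldsymbol d^n)\le R(\hat G_n,\boldsymbol d(G)). \tag{2.2}$$

The last member is a fixed linear function of $\hat G_n$, so both ends tend a.s. to $R(G,\boldsymbol d(G))=R_*(G)$. Hence $R(G,\boldsymbol d^n)\to R_*(G)$ a.s. As $0\le R(G,\boldsymbol d^n)\le\sup L+cm$, bounded convergence gives (2.1). □

The class $\mathscr T_*$ is arbitrary, so the proof covers a prescribed sample size, the best fixed sample size, and fully sequential sampling. It allows zero coordinates in $G$ and $\hat G_n$, and ties among Bayes procedures.

The earlier proof is already short, and the saving over (1.2) is in what must be established rather than in the number of lines. The excess risk is not decomposed, and no difference of risks is estimated. Continuity in the prior is used for the single nonrandom procedure $\boldsymbol d(G)$, whereas the additive proof uses it uniformly over the procedures that the estimator may select.

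For this reason the same proof gives more. The bound on $L$ enters only in its last sentence and in the finiteness of the numbers $R(i,\boldsymbol d(G))$. Thus, for any nonnegative loss,

$$R(G,\boldsymbol d^n)\to R_*(G)\quad\text{a.s.},$$

provided that $\hat G_n\to G$ a.s., each $\boldsymbol d^n$ attains $R_*(\hat G_n)$, and $R_*(G)$ is attained by a procedure with finite risk in each state. This is the almost sure form of asymptotic optimality considered by Martin (2012). It holds even when the risks of the selected procedures are unbounded, as in Example 1.1. For bounded loss, (1.2) keeps the advantage of supplying an error bound uniform in $G$, which (2.1) does not require.
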